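# A One-Margin Proof of the Regret Bound for Interval Prediction With Online Chasing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interval Prediction with Online Chasing (IPOC) is an ensemble forecaster for cloud workloads due to Chen et al. Its main guarantee is a regret of $O(\sqrt{L_cT\log|\mathcal F|})$ over $T$ rounds, for a model pool $\mathcal F$ and a calibration window of length $L_c$. The existing proof bounds a chasing regret, cuts time into episodes, and invokes a theorem on learning with switching costs. We give a short direct proof that needs none of these steps and uses no outside theorem. It rests on one event: the selected model leads all others by more than $L_c$. Read backward in time, this margin shows that the ensemble has the same calibration window as its target. Read forward, it shows that the losses telescope. The resulting bound is $2\sqrt{L_cT\ln|\mathcal F|}+\min\{L_c,T\}$. The same argument covers the feedback delay of multi-step forecasting.**

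***Index Terms*—Online learning, regret, follow the perturbed leader, interval forecasting, conformal inference.**

## I. Introduction

Cloud platforms reserve resources before demand arrives, so they need intervals that are likely to contain the coming workload. No single forecaster suits every workload. IPOC [1], [2] therefore keeps a pool of base models, picks a target in each round by Follow the Perturbed Leader (FTPL), and widens the target's point forecast into an interval.

The difficulty in analyzing IPOC is that the width depends on the ensemble's own last $L_c$ errors. After a change of target, the ensemble and the target may output different intervals from the same point forecast. The main theorem of Chen et al. [1, Theorem 3] states that the regret is nevertheless $O(\sqrt{L_cT\log|\mathcal F|})$. A proof has to meet two requirements.

**R1. Control the past:** The calibration window should rarely contain errors made by earlier targets.

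**R2. Control the future:** The target is chosen before the current loss is known, and that loss should rarely overturn the choice.

The existing proof treats R1 by a reduction to switching costs [3] and leaves R2 to the analysis of FTPL [4]. We observe that both follow from one condition on the present round. The contributions are as follows.

1) We prove the theorem from first principles, with explicit constants, for every stream, every forecast horizon and every loss with values in $[0,1]$. The whole proof is Section V.
2) We show that enlarging the margin handles delayed feedback, which [1] does not analyze.

## II. Related Works

*Stateful Online Learning:* Losses that depend on recent actions were studied by Merhav et al. [5]. The usual route to $\sqrt T$ regret over a finite pool is to construct a learner that seldom switches and then charge for each switch [6], [7], [8]. Emek et al. [3] extended this route to dynamic deterministic Markov decision processes through chasing oracles, and [1] applies their reduction. Altschuler and Talwar [9] review the known switching-cost bounds.

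*Perturbed Leaders:* FTPL is due to Hannan [10] and to Kalai and Vempala [4]. The shortest earlier complete proof of the IPOC bound that we know combines [1] and [3] with the analysis in [4], of which Hartline [11] gives a recent compact account. That analysis bounds the regret of a clairvoyant "be the leader" algorithm and then compares FTPL with it.

Our tools come from this literature. The use of memorylessness to show that the leader is usually well ahead is from [4]. Our Lemma 2 is that estimate, arranged like the "lead pack" calculation of Devroye et al. [12], with the threshold argument familiar from the isolation lemma [13]. Tracking the leader's score is the idea behind the be-the-leader inequality [4], [11]. The bound on the largest perturbation is standard [14].

The step we have not seen elsewhere is to make the margin as large as the calibration window and use it in both directions of time. This is Lemma 1. It replaces the chasing-regret bound, the episode decomposition, the switching-cost problem and the clairvoyant algorithm.

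## III. Preliminary

### A. Online Interval Forecasting

The data stream $x_1,x_2,\dots$ is arbitrary and does not react to the forecaster. In round $t=1,\dots,T$, the forecaster outputs intervals $C_t$ for $Y_t=x_{t:t+H-1}$. It then receives $Y_t$ and suffers a loss $\ell(C_t,Y_t)\in[0,1]$. This is the protocol of [1].

*Definition 1 (Loss Set):* Fix an integer $L_c\ge1$. The loss set $\mathcal L_t$ of a forecaster is the list of the errors of its point forecasts in rounds $t-L_c,\dots,t-1$. Entries for rounds before the first are initialized arbitrarily.

*Definition 2 (Conformal Rule):* A conformal rule $\Gamma$ maps a point forecast $\hat Y_t$, a loss set $\mathcal L_t$ and a miscoverage rate $\alpha_t$ to intervals
$$C_t=\Gamma(\hat Y_t,\mathcal L_t,\alpha_t).$$
The rule may use fresh independent randomness in each call.

Adaptive conformal inference [15], as used in [1], is a deterministic rule of this form. The multi-step rule ACCI [1, Algorithm 1] is a randomized one, since it splits the loss set at random. We use no other property of either rule.

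### B. Base Models and Regret

The pool $\mathcal F$ contains $N\ge2$ base models. Each model $f$ runs on the stream without seeing the ensemble, and maintains its own $\hat Y_t^f$, $\mathcal L_t^f$ and $\alpha_t^f$. Its loss in round $t$ is
$$\ell_t(f)=\ell\big(\Gamma(\hat Y_t^f,\mathcal L_t^f,\alpha_t^f),\,Y_t\big).$$

*Definition 3 (Regret):* An ensemble with losses $\bar\ell_1,\dots,\bar\ell_T$ has regret
$$R_T=\mathbb E\Big[\sum_{t=1}^T\bar\ell_t-\min_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f)\Big].$$

## IV. Formulation and Modeling

### A. The IPOC Algorithm

The selector draws one perturbation $Z_f$ for each model and assigns the scores
$$S_t(f)=\sum_{s<t}\ell_s(f)-Z_f,\qquad 1\le t\le T+1.$$
Algorithm 1 restates IPOC with its selector and its chasing oracle written out.

> **Algorithm 1: IPOC with the FTPL selector.**
>
> **Input:** Pool $\mathcal F$, rule $\Gamma$, parameter $\eta>0$, initial loss set $\bar{\mathcal L}_1$.
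>
> Draw independent $Z_f$, $f\in\mathcal F$, with $\mathrm P(Z_f>x)=e^{-\eta x}$ for $x\ge0$. Then, for $t=1,\dots,T$:
>
> 1. *Select* the target $\bar f_t$ that minimizes $S_t$, breaking ties in a fixed order.
> 2. *Chase* it by copying its point forecast and its rate: output $\bar C_t=\Gamma(\hat Y_t^{\bar f_t},\bar{\mathcal L}_t,\alpha_t^{\bar f_t})$.
> 3. Receive $Y_t$ and suffer $\bar\ell_t=\ell(\bar C_t,Y_t)$.
> 4. Form $\bar{\mathcal L}_{t+1}$ by appending the error of $\hat Y_t^{\bar f_t}$ and dropping the oldest entry. Update every base model.

The base losses $\ell_t(f)$ are independent of the perturbations, because the base models do not see the ensemble.

Three details of this restatement deserve comment.

- For the selector, [1] cites [4] without fixing the noise. We use the standard version for experts, with exponential noise drawn once [4], [9]. Section VI covers the two-sided version.
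- The loss set passed to $\Gamma$ holds point-forecast errors, as in [1, Section IV-A].
- The oracle keeps copying until the target changes, as in [1, Definition 5 and Algorithm 3, line 7]. The listing in [1, Algorithm 2] displays the first $L$ rounds of such a run, where $L\ge L_c$ is the history length.

### B. From Switches to Margins

Write $M_t=\min_fS_t(f)$ for the best score. Losses are nonnegative, so $M_{t+1}\ge M_t$.

*Definition 4 (Clear Round):* The *lead* of $f$ in round $t$ is
$$D_t(f)=\min_{g\ne f}S_t(g)-S_t(f).$$
Round $t$ is *clear* if $D_t(f)>L_c$ for some $f$. That model is necessarily $\bar f_t$.

## V. Theoretical Analysis

### A. The Effectiveness of the Chasing Oracle

**Lemma 1:** If round $t>L_c$ is clear and $f=\bar f_t$, then
$$\bar{\mathcal L}_t=\mathcal L_t^f\qquad\text{and}\qquad \ell_t(f)=M_{t+1}-M_t .$$

*Proof:* For $g\neq f$, the difference $S_s(g)-S_s(f)$ exceeds $L_c$ at $s=t$ and changes by at most $1$ per round. Hence $f$ is the unique minimizer of $S_s$ for $t-L_c\le s\le t+1$.

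Looking backward, the ensemble copied the point forecasts of $f$ in rounds $t-L_c,\dots,t-1$, so the two loss sets agree. Looking forward, $M_{t+1}-M_t=S_{t+1}(f)-S_t(f)=\ell_t(f)$. □

### B. The Effectiveness of the Selector

**Lemma 2:** Each round is clear with probability at least $e^{-\eta L_c}\ge1-\eta L_c$.

*Proof:* For every real $b$,
$$\mathrm P(Z_f>b+L_c)\ge e^{-\eta L_c}\,\mathrm P(Z_f\ge b).\tag{1}$$
For $b\ge0$ this is an equality. For $b<0$ the left side is at least $\mathrm P(Z_f>L_c)=e^{-\eta L_c}$.

Given the base losses and all perturbations except $Z_f$, we have $D_t(f)=Z_f-b$ for a constant $b$. Applying (1), averaging, and summing over $f$ gives
$$\mathrm P(t\text{ is clear})=\sum_f\mathrm P\big(D_t(f)>L_c\big)\ge e^{-\eta L_c}\sum_f\mathrm P\big(D_t(f)\ge0\big)\ge e^{-\eta L_c}.$$
The first step holds because at most one lead is positive. The last holds because at least one lead is nonnegative. □

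### C. The Effectiveness of IPOC

**Theorem 1:** With $\eta=\sqrt{\ln N/(L_cT)}$, the regret of IPOC satisfies
$$R_T\le2\sqrt{L_cT\ln N}+\min\{L_c,T\}=O\big(\sqrt{L_cT\log|\mathcal F|}\big).$$

*Proof:* Let $t>L_c$, and condition on everything that precedes the calls to $\Gamma$ in round $t$. This determines the target and whether the round is clear.

If the round is clear, Lemma 1 shows that the ensemble and its target call $\Gamma$ on the same three arguments. So $\bar\ell_t$ has the same conditional mean as $\ell_t(\bar f_t)=M_{t+1}-M_t$. In any round, clear or not, $\bar\ell_t\le1\le M_{t+1}-M_t+1$. By Lemma 2,
$$\mathbb E[\bar\ell_t]\le\mathbb E[M_{t+1}-M_t]+\eta L_c .$$
For $t\le L_c$ the same holds with $1$ in place of $\eta L_c$. Summing over $t$,
$$\sum_{t=1}^T\mathbb E[\bar\ell_t]\le\mathbb E[M_{T+1}]-\mathbb E[M_1]+\eta L_cT+\min\{L_c,T\}.\tag{2}$$

Let $f^*$ be the first model of least total loss. It is independent of the perturbations, so
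$$\mathbb E[M_{T+1}]\le\mathbb E[S_{T+1}(f^*)]=\mathbb E\Big[\sum_{t=1}^T\ell_t(f^*)\Big]-\frac1\eta.\tag{3}$$
By the union bound,
$$-\mathbb E[M_1]=\mathbb E\big[\max_fZ_f\big]\le\int_0^\infty\min\{1,Ne^{-\eta x}\}\,dx=\frac{1+\ln N}{\eta}.\tag{4}$$
Substituting (3) and (4) into (2) gives
$$R_T\le\frac{\ln N}{\eta}+\eta L_cT+\min\{L_c,T\}.$$
The stated $\eta$ makes each of the first two terms equal to $\sqrt{L_cT\ln N}$. The third is at most $\sqrt{L_cT}$. □

## VI. Further Discussion

The proof of the theorem is complete. This section records three variations of the argument.

### A. Delayed Feedback

On a live stream, the last entry of $Y_t$ arrives $d=H-1$ rounds later than the protocol of [1] supposes. The target $\bar f_t$ then minimizes $S_{t-d}$, where $S_s=S_1$ for $s<1$. The loss sets in round $t$ hold the errors of rounds $t-d-L_c,\dots,t-d-1$.

**Corollary 1:** With delay $d$, Theorem 1 holds with $K=L_c+d$ in place of $L_c$, both in $\eta$ and in the bound.

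*Proof:* Call round $t$ clear if $D_{t-d}(f)>K$ for some $f$. Since $K\ge d+1$, this $f$ is the unique minimizer of $S_s$ for $t-d-K\le s\le t+1$. For $t>K$ it is therefore the target in rounds $t-K,\dots,t$, and both conclusions of Lemma 1 hold. The proofs of Lemma 2 and Theorem 1 now apply with margin $K$. □

### B. Two-Sided Perturbations

Kalai and Vempala also use the density $p(x)=\frac\eta2e^{-\eta|x|}$. It satisfies $p(x+L_c)\ge e^{-\eta L_c}p(x)$, and integrating over $x\ge b$ gives (1). Its upper tail at $x\ge0$ is at most $e^{-\eta x}$, which gives (4). Its mean is zero, so the term $-1/\eta$ disappears from (3). The bound grows by $1/\eta=\sqrt{L_cT/\ln N}$ and keeps its order.

### C. Switching Costs

The switching-cost bound of [4], quoted as [1, Lemma 2], follows from the forward half of the argument with margin $1$. If $D_t(\bar f_t)>1$, the target also minimizes $S_{t+1}$ uniquely. Hence, for any cost $\Delta\ge0$,
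$$\ell_t(\bar f_t)+\Delta\,\mathbf 1\{\bar f_{t+1}\ne\bar f_t\}\le M_{t+1}-M_t+(1+\Delta)\,\mathbf 1\{D_t(\bar f_t)\le1\}.$$
The last event has probability at most $\eta$, by Lemma 2 with margin $1$. Summing and using (3) and (4) bounds the selector's expected regret plus switching cost by $(\ln N)/\eta+(1+\Delta)\eta T$. At the best $\eta$ this equals $2\sqrt{(1+\Delta)T\ln N}$.

## VII. Conclusion

The regret bound of IPOC follows from one observation. A model that leads by more than $L_c$ has led throughout the calibration window and will still lead after the next loss. On such rounds the ensemble's expected loss is the expected increase of the best score, and exponential noise makes the other rounds rare.

Like [1, Theorem 3], the result concerns the expected regret of the FTPL selector on a stream that does not react to the forecasts. It makes no claim about coverage, or about the FTPL-CI and exponentiated-gradient variants tested in [1].
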